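# Lambda-Skip Schedules: a sharp threshold for preventing rank collapse at every depth in random transformers

Claude

*Autonomous unpublished manuscript*

## Abstract

Rank collapse, in which the tokens of a deep sequence model merge into one vector, can be slowed by increasing the strength $\lambda$ of the skip connection. Known guarantees of this kind decay with depth unless $\lambda$ grows with the number of layers. This paper asks whether bounded strengths suffice when each layer has its own $\lambda$, chosen from the weights but not from the input. For softmax attention with LayerNorm and independent Gaussian value matrices in dimension $d$, we show that they do. When the strengths are chosen layer by layer, the least sufficient bound on $|\lambda|$ is $(\kappa+o(1))d$, with an explicit $\kappa\approx0.253$. Choosing only the signs gives $\kappa=\sqrt{\pi/48}\approx0.256$, while forbidding negative strengths gives $\kappa\approx0.867$. Above the threshold, an explicit schedule keeps tokens apart at every depth and restores nearly collapsed inputs. Below it, the worst-case guarantee decays exponentially. Finally, we prove that strengths of fixed bit length must reach order $d$ even when they are optimized jointly over the whole network.

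## 1 Introduction

Self-attention averages tokens, and repeated averaging drives them together. This phenomenon, known as rank collapse, limits expressivity (Dong et al., 2021) and causes vanishing gradients at initialization (Noci et al., 2022).

Arangath Joseph et al. (2025) proposed to control it with *lambda-skip connections*, which multiply the skip path by a real number $\lambda$. Their guarantee has the form
$$\mu(Y^{(K)})^2\ge\rho^K\mu(Y^{(0)})^2,$$
where $\mu$ measures the spread of the tokens and $K$ is the depth. They point out that the ideal rate $\rho=1$ is beyond their condition, and keeping $\rho^K$ away from zero requires $|\lambda|$ to grow linearly in $K$. They also let $\lambda$ vary across layers, observe that negative values help, and suggest reading $\lambda$ as a control gain.

This raises a design question. Draw the weights of a transformer at random and freeze them. *Can one bounded number per layer deliver the rate $\rho=1$, and how large must the bound be?* The difficulty is that a single scalar has to counteract a fresh $d\times d$ random matrix without knowing the input.

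Our contributions are the following.

- We construct a schedule with $|\lambda_k|=O(d)$ under which $\mathbb E\,\mu(Y^{(K)})^{-2}$ is bounded uniformly in the depth and the sequence length (Theorem 4.1).
- We prove that its bound on $|\lambda_k|$ is optimal, including the leading constant, among schedules chosen layer by layer (Theorem 4.2). One formula gives the constant for any menu of allowed strengths.
- We prove a non-asymptotic trade-off between the size and the bit length of the strengths, valid however they are chosen or trained (Theorem 4.3).

## 2 Related Works

**Rank Collapse.** Dong et al. (2021) proved collapse for pure attention, and Wu et al. (2024) studied masks and LayerNorm. For weights resampled at each layer, Fedorov et al. (2026) and Koubbi et al. (2026) derived diffusion limits and analyzed clustering. The closest result on long-time behavior is due to Scardala et al. (2026). In a continuous-depth model, they show that attention contributes a negative Lyapunov exponent to token distances, so nearby tokens merge unless the MLP blocks outweigh it. Like them, we use a negative power of the token distance as a Lyapunov function. In these works the residual scale does not depend on the realized weights. We show that such dependence reverses the exponent without any MLP.

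**Skip Connections.** Noci et al. (2022) scale the attention branch by $K^{-1/2}$, which corresponds to $|\lambda|\asymp\sqrt K$. Bachlechner et al. (2021) train one residual scalar per layer. The control interpretation of $\lambda$ is taken up by Amo Alonso & Pavone (2026). We know of no earlier depth-uniform guarantee for random attention layers that uses bounded skip strengths alone, and of no lower bound on the strength it requires.

**Random Matrices and Control.** Tracking a matrix product by QR factorizations is the method of Benettin et al. (1980), and the Lyapunov spectrum of isotropic products is classical (Newman, 1986). Choosing signs online to keep a *sum* of random matrices small is studied by Kunisky & Zhang (2023). Our problem is a multiplicative relative of theirs. Theorem 4.3 is in the spirit of data-rate theorems (Nair & Evans, 2004) and control capacity (Ranade & Sahai, 2017).

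## 3 Problem Setup

### 3.1 Architecture

We use the attention architecture of Arangath Joseph et al. (2025). The input $Y^{(0)}\in\mathbb R^{N\times d}$, with $N\ge2$, has unit rows. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

**Layers.** Given $Y=Y^{(k-1)}$ with rows $y_1,\dots,y_N$, layer $k$ computes
$$M=\operatorname{softmax}(YQ_kY^\top),\qquad o_i=\sum_jM_{ij}y_j,\qquad y_i^{(k)}=\frac{\lambda_ky_i+V_ko_i}{|\lambda_ky_i+V_ko_i|},\tag{1}$$
with the convention $0/0=0$. Here $V_k$ is the value matrix and $Q_k$ is the scaled query–key product.

**Assumption 3.1.** The $Q_k$ are arbitrary deterministic matrices with $\|Q_k\|\le\beta$. The $V_k$ are independent copies of a matrix $G$ with independent $\mathcal N(0,1/d)$ entries, conditioned on $\|G\|\le3$.

The conditioning discards an event of probability at most $e^{-d/2}$ (Davidson & Szarek, 2001).

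**Skip schedules.** A *schedule* is a choice of nonzero $\lambda_1,\lambda_2,\dots$ as measurable functions of the weights. It never depends on the input. It is *sequential* if $\lambda_k$ depends only on $V_1,\dots,V_k$.

A *menu* is a closed set $\mathcal T\subseteq\{t\in\mathbb R:|t|\ge1\}$ with at least two points. A schedule is *admissible* for the menu $\mathcal T$ and the *budget* $\Lambda>0$ if $\Lambda/\lambda_k\in\mathcal T$ for all $k$. The largest menu allows every $0<|\lambda_k|\le\Lambda$, and the menu $\{-1,1\}$ allows only $\lambda_k=\pm\Lambda$.

### 3.2 Problem Statement

With $\bar y$ the mean token, the rank collapse measure is given by
$$\mu(Y)^2=\sum_i|y_i-\bar y|^2=\frac1N\sum_{i<j}|y_i-y_j|^2.\tag{2}$$

**Definition 3.1.** A schedule *prevents rank collapse* if for every $\eta>0$ there is $c>0$ such that, for every input and every $K$,
$$\mathbb P\big(\mu(Y^{(K)})\ge c\,\mu(Y^{(0)})\big)\ge1-\eta.$$
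It *fails exponentially* if there is $\gamma>0$ and, for each $K$, a deterministic input with $\mu(Y^{(0)})>0$ such that
$$\mathbb P\big(\mu(Y^{(K)})\le e^{-\gamma K}\mu(Y^{(0)})\big)\to1\qquad(K\to\infty).$$

The first property is the guarantee with $\rho=1$, up to a constant factor. The second excludes it.

To state the threshold between them, let $g\sim\mathcal N(0,1)$ and define
$$J_{\mathcal T}(\theta)=\mathbb E\min_{t\in\mathcal T}\,(t^2+\theta tg).$$
This function is finite and concave, satisfies $J_{\mathcal T}(0)\ge1$, and tends to $-\infty$ because $\mathcal T$ has two points. It therefore has a unique positive zero $\theta_{\mathcal T}$, at which it changes sign. We set
$$\kappa_{\mathcal T}=\theta_{\mathcal T}/\sqrt{24}.$$

## 4 Skip Schedules: the Necessary and Sufficient Budget

We first explain informally where $\kappa_{\mathcal T}$ comes from. When all tokens are near a unit vector $v$, their spread after $K$ layers is roughly divided by $|\Pi_Kv|$, where
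$$\Pi_K=(I+V_K/\lambda_K)\cdots(I+V_1/\lambda_1).$$
Since $v$ is unknown, the schedule must stop $\Pi_K$ from growing in any direction. For a large constant $\lambda$, the $a$-th Lyapunov exponent of $\Pi_K$ is about $(1-2a/d)/(2\lambda^2)$, so half of the directions grow.

One scalar can exploit one linear statistic of $V_k$. The best statistic weights each growing direction by $w_a=(1-2a/d)_+$. With $t=\Lambda/\lambda_k$, the weighted growth in one layer is then proportional to $t^2+\theta tg$, where $\theta\approx\sqrt{24}\,\Lambda/d$.

### 4.1 A budget above the threshold is sufficient

Fix $\ell>\kappa_{\mathcal T}$ and let $\Lambda=\ell d$. Choose $\sigma\in(0,1)$ such that
$$\theta:=\sqrt{24}\,\ell\,(1+\sigma)^{-3/2}>\theta_{\mathcal T}.$$
By monotone convergence, some $\mathcal T_0=\mathcal T\cap[-t_0,t_0]$ has $J_{\mathcal T_0}(\theta)<0$. Let $t(x)$ be the smallest minimizer of $t^2+\theta tx$ over $\mathcal T_0$, and put
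$$w_a=\Big(1+\sigma-\frac{2a}d\Big)_+,\qquad g(V)=\frac{\sqrt d}{|w|}\sum_{a=1}^dw_aV_{aa}.\tag{3}$$

**Definition 4.1.** The *QR schedule* starts from $O_0=I$ and sets
$$\hat V_k=O_{k-1}^\top V_kO_{k-1},\qquad\lambda_k=\frac{\Lambda}{t(g(\hat V_k))},\qquad I+\frac{\hat V_k}{\lambda_k}=U_kR_k,\qquad O_k=O_{k-1}U_k,$$
where $U_k$ is orthogonal and $R_k$ is upper triangular with positive diagonal.

This schedule is sequential and admissible. It costs one QR factorization per layer, performed once for all inputs.

**Theorem 4.1 (Sufficiency).** *Let $\ell>\kappa_{\mathcal T}$. There are $c,C,d_0>0$, depending only on $\ell$ and $\mathcal T$, such that the following holds for $d\ge d_0$ and $\beta\le cd$. Under the QR schedule with budget $\ell d$, for every $N$, every input with $\mu(Y^{(0)})>0$ and every $K$,*
$$\mathbb E\,\frac1{\mu(Y^{(K)})^2}\le\frac{Ce^{-cK/d^2}}{\mu(Y^{(0)})^2}+C(1+\beta)^2.\tag{4}$$
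*In particular, the schedule prevents rank collapse, and $\mathbb P(\mu(Y^{(K)})\to0)=0$.*

*Proof outline.* The factors $R_k$ contract a weighted Euclidean norm in mean square. The squared weighted norm of the first token, divided by $\mu^2$, then satisfies a drift inequality for the full nonlinear layer. The complete proof is in Appendix A.2. ∎

The bound (4) forgets the initial spread. A nearly collapsed input regains a spread of order $1/(1+\beta)$ within $O(d^2\log(1/\mu(Y^{(0)})))$ layers.

**Remark 4.1.** The proof also applies to $w_a\equiv1+\sigma$, for which $g(V)=\operatorname{tr}V$ and $\theta=2\ell/(1+\sigma)$. Hence the simple rule $\lambda_k=-\Lambda\operatorname{sign}(\operatorname{tr}V_k)$ satisfies (4) whenever $\ell>\sqrt{\pi/8}$. This is $\sqrt6$ times the optimal budget for signs.

### 4.2 A budget below the threshold is not sufficient

#### 4.2.1 Sequential schedules

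**Theorem 4.2 (Necessity).** *Let $0<\ell<\kappa_{\mathcal T}$ and $d\ge d_0(\ell,\mathcal T)$. For every $N\ge2$ and every $\beta$, each sequential schedule admissible for $\mathcal T$ and the budget $\ell d$ fails exponentially.*

*Proof outline.* We take a weighted sum of the logarithms of the Gram–Schmidt lengths of $\Pi_k$. Its increment has positive mean even after minimizing over all admissible $\lambda_k$. Hence $\|\Pi_K\|$ grows exponentially. The complete proof is in Appendices A.3 and A.4. ∎

#### 4.2.2 Schedules chosen with knowledge of all layers

Trained strengths may depend on later layers. The next result covers them when they are stored with $B$ bits each.

**Theorem 4.3 (Size versus precision).** *Let $d\ge4$, $m=\lfloor(d-1)/3\rfloor$ and $\Lambda>0$. For each $k$, fix a set $\mathcal A_k$ of at most $2^B$ nonzero numbers in $[-\Lambda,\Lambda]$. If*
$$B+2e^{-d/2}<\frac{m^2}2\log_2\Big(1+\frac m{d\Lambda^2}\Big),\tag{5}$$
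*then every schedule with $\lambda_k\in\mathcal A_k$ fails exponentially, even if it depends on $K$ and on all the weights.*

*Proof outline.* A determinant moment bound shows that each fixed schedule is very unlikely to avoid growth, and (5) permits a union bound over all schedules. The complete proof is in Appendix A.5. ∎

For fixed $B$, prevention therefore requires $\Lambda\ge(1-o(1))\,d/\sqrt{54B\ln2}$. For fixed $\Lambda$, it requires order $d^2$ bits per layer, comparable to the number of entries of the value matrix. For example, with $d=768$, no 16-bit strengths bounded by $31$ prevent rank collapse.

## 5 Comparison of Menus

Minimizing over $t$ gives the following thresholds. The decimals are rounded numerical values.

| Allowed strengths | $J_{\mathcal T}(\theta)$ | $\kappa_{\mathcal T}$ |
|---|---|---|
| $0<\lvert\lambda_k\rvert\le\Lambda$ | $1-\theta\sqrt{2/\pi}-\mathbb E(\theta\lvert g\rvert/2-1)_+^2$ | $0.253$ |
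| $\lambda_k=\pm\Lambda$ | $1-\theta\sqrt{2/\pi}$ | $\sqrt{\pi/48}\approx0.256$ |
| $0<\lambda_k\le\Lambda$ | $1-\mathbb E(\theta g/2-1)_+^2$ | $0.867$ |

Almost all of the benefit lies in the sign. Allowing arbitrary real strengths lowers the budget by only about 1%, whereas forbidding negative strengths multiplies it by about 3.4.

## 6 Conclusion

Bounded lambda-skip connections can achieve the ideal collapse rate in a frozen random transformer, provided that they are matched to the weights. For sequential schedules, the required bound is asymptotically $\kappa_{\mathcal T}d$, whatever the depth and the sequence length. At fixed precision, knowledge of all layers can save at most a constant factor.

**Limitations and Future Work.** Our negative results concern the worst-case ratio $\mu(Y^{(K)})/\mu(Y^{(0)})$. Their inputs are close to collapse and depend on $K$, so they do not show that a fixed input collapses. For signs chosen with knowledge of all layers, we locate the threshold only between $0.163d$ and $0.256d$. We leave open non-sequential schedules of unlimited precision.

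The guarantee (4) concerns $\mu$, which does not detect collapse onto two antipodal points, and its restoring effect acts over order $d^2$ layers. Causal masks, MLPs and state space models are not covered.

## A Appendix

### A.1 Preliminaries

Throughout, $\epsilon=1/\Lambda$. Constants depend only on $\ell$ and $\mathcal T$, and $o(1)$ refers to $d\to\infty$, uniformly in matrix indices.

We write $V$ for the conditioned matrix and $G$ for the unconditioned one. Both laws are invariant under orthogonal conjugation. For $d\ge4$, passing from $G$ to $V$ at most doubles the expectation of a nonnegative function. By Cauchy–Schwarz, it changes the expectation of any $f$ by $O(e^{-d/4}\|f(G)\|_{L^2})$.

**One layer.** The map (1) is odd in $Y$ and $\mu$ is even, so global signs can be dropped. With $H=V_k/\lambda_k$, the layer becomes
$$y_i'=\tilde y_i/|\tilde y_i|,\qquad\tilde y_i=y_i+Ho_i.$$
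Let $\delta=\max_{i,j}|y_i-y_j|$, so that $\delta^2\le2\mu^2$. With the keys fixed, the attention output has Jacobian $\operatorname{Cov}(y)Q_k^\top$ in the query, where the covariance is taken under the attention weights. This gives the inequality below, and expanding squares gives the identity:
$$|o_i-o_j|\le\beta\delta^2|y_i-y_j|,\qquad|y_i'-y_j'|^2=\frac{|\tilde y_i-\tilde y_j|^2-(|\tilde y_i|-|\tilde y_j|)^2}{|\tilde y_i||\tilde y_j|}.\tag{6}$$

**Gram–Schmidt lengths.** Let $r_a(X)$ be the distance from column $a$ of $X$ to the span of the earlier columns. Then $r_a(X)\le\|X\|$, and $\prod_{a\le m}r_a(X)^2$ is the Gram determinant of the first $m$ columns.

For a sequential schedule, let $O_k$ be the orthogonal factor of a measurable QR factorization of $\Pi_k$, with $O_0=I$. Since $O_{k-1}$ depends only on earlier layers, the matrices $\hat V_k=O_{k-1}^\top V_kO_{k-1}$ are independent copies of $V$. Multiplying the triangular factors gives
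$$r_a(\Pi_K)=\prod_{k\le K}r_a(I+\hat V_k/\lambda_k)\qquad(a\le m),\tag{7}$$
provided that these factors are positive for all $a\le m$.

**Lemma A.1.** *If $\|V\|\le3$ and $|h|\le1/40$, then, with an absolute implied constant,*
$$\log r_a(I+hV)=hV_{aa}+\tfrac12h^2q_a(V)+O(|h|^3),$$
*where*
$$q_a(V)=\sum_{b>a}V_{ba}^2-\sum_{b\le a}V_{ab}^2-2\sum_{b<a}V_{ab}V_{ba}.$$
*Moreover, $\mathbb Eq_a(G)=1-2a/d$ and $\|q_a(G)-\mathbb Eq_a(G)\|_{L^p}\le C_pd^{-1/2}$ for each $p\ge2$.*

*Proof.* Let $A$ be the leading $a\times a$ block of $V$, and let $A'$ be the block below it. The Gram matrix of the first $a$ columns is
$$\Sigma(h)=I+h(A+A^\top)+h^2(A^\top A+A'^\top A'),$$
and $r_a^{-2}=(\Sigma^{-1})_{aa}$. For complex $|h|\le1/20$ we have $\|\Sigma-I\|<1/3$, so $|(\Sigma^{-1})_{aa}-1|<1/2$. Thus $\log r_a$ extends to a uniformly bounded holomorphic function on this disc, and Cauchy's estimate bounds the Taylor remainder.

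The second-order expansion of $\frac12\log\det\Sigma$ is $h\operatorname{tr}A+\frac12h^2(\|A'\|_F^2-\operatorname{tr}A^2)$. Subtracting the same expression for $a-1$ gives the coefficients.

Finally, $q_a(G)$ is a sum of $d$ independent terms, one for each $b$, with $L^p$ norms $O_p(1/d)$. The mean is immediate, and Rosenthal's inequality gives the moment bound. ∎

**Lemma A.2.** *For integers $m,p\ge1$ with $m+p+1\le d$, and every real $h$,*
$$\mathbb E\prod_{a\le m}r_a(I+hG)^{-p}\le\Big(1+\frac{d-m-p-1}d\,h^2\Big)^{-mp/2}.$$

*Proof.* Assume $h\neq0$. Let $X$ consist of the first $m$ columns of $I+hG$, and put $u=h^2/d$. The random variable in question is
$$\det(X^\top X)^{-p/2}=(2\pi)^{-mp/2}\int_{\mathbb R^{m\times p}}e^{-\|XZ\|_F^2/2}\,dZ.$$
Let $x_1,\dots,x_n$, with $n=\min(m,p)$, be the squared singular values of $Z$. Integrating over the independent Gaussian rows of $X$ gives
$$\mathbb Ee^{-\|XZ\|_F^2/2}=\prod_{a\le n}(1+ux_a)^{-d/2}\exp\Big(-\frac{x_a}{2(1+ux_a)}\Big).$$
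Lebesgue measure $dZ$ induces on $(x_a)$ a density proportional to $\prod_{a<b}|x_a-x_b|\prod_ax_a^{(|m-p|-1)/2}$ (Muirhead, 1982, Section 3.2).

Substitute $x_a=z_a/(1-uz_a)$ with $0<z_a<1/u$. The density keeps its form in $z$, except for a factor $\prod_a(1-uz_a)^{-(m+p+1)/2}$. Indeed, the Vandermonde term, the power term and the Jacobian contribute
$$(n-1)+\tfrac12(|m-p|-1)+2=\tfrac12(m+p+1).$$
The integrand therefore becomes
$$\prod_a\mathbf 1_{\{uz_a<1\}}(1-uz_a)^{(d-m-p-1)/2}e^{-z_a/2}\le\exp\Big(-\frac{1+(d-m-p-1)u}2\sum_az_a\Big).$$
Regard the $z_a$ as squared singular values of an $m\times p$ matrix again. The resulting Gaussian integral is the stated bound. ∎

### A.2 Proof of Theorem 4.1

Let $H=\epsilon\,t(g(V))V$ and $I+H=UR$ as in Definition 4.1. Note that $\|H\|\le3t_0\epsilon$. Define
$$\nu=32t_0^2/\sigma,\qquad P=\operatorname{diag}(e^{\nu a/d})_{a\le d},\qquad|x|_P^2=x^\top Px.$$
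Thus $I\preceq P\preceq e^\nu I$.

**Lemma A.3.** *For large $d$ and every fixed $x\in\mathbb R^d$:*

1. $\|\mathbb EH\|\le C\epsilon^2$;
2. $\mathbb E|(R-I)x|+\mathbb E|(U-I)x|\le C\epsilon|x|$;
3. $\mathbb E|Rx|_P^2\le(1-\sigma\epsilon^2/2)|x|_P^2$.

*Proof.* Conjugating $V$ by a diagonal sign matrix preserves its law and $g(V)$, and it conjugates $H$ and $R$ by the same matrix. Hence $\mathbb EH$, $\mathbb E(R-I)^\top(R-I)$ and $\mathbb ER^\top PR$ are diagonal. It suffices to estimate their diagonal entries.

The variable $g(G)$ is standard normal, and $\mathbb E[G_{aa}\mid g]=w_ag/(\sqrt d\,|w|)$. A Riemann sum gives $|w|^2/d\to(1+\sigma)^3/6$, so $2\Lambda/(\sqrt d\,|w|)\to\theta$. Consequently,
$$2\,\mathbb EH_{aa}=\epsilon^2\big(\theta w_a\mathbb E[t(g)g]+o(1)\big).\tag{8}$$
This proves part 1.

Write $R^\top R=I+\Delta$ with $\Delta=H+H^\top+H^\top H$. The vector $z=(R_{ab})_{a<b}$ solves $R_*^\top z=(\Delta_{ab})_{a<b}$, where $R_*$ is the leading block of $R$ of order $b-1$. Since $\|R_*^{-1}\|\le\|R^{-1}\|\le2$, we get $|z|\le C\epsilon$. Lemma A.1 gives $|R_{bb}-1|\le C\epsilon$.

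Every column of $R-I$ thus has norm at most $C\epsilon$, and diagonality yields $\mathbb E|(R-I)x|^2\le C\epsilon^2|x|^2$. The identity $U-I=U(I-R)+H$ completes part 2.

The column bounds also give $\|R-I\|\le C\epsilon\sqrt d=o(1)$. Hence $z$ differs from $(H_{ab}+H_{ba})_{a<b}$ by a vector of norm $o(\epsilon)$. We have $\mathbb E(H_{ab}+H_{ba})^2\le4t_0^2\epsilon^2/d$ and $\sum_{a<b}P_{aa}\le P_{bb}\,d/\nu$, so
$$\sum_{a<b}P_{aa}\,\mathbb ER_{ab}^2\le P_{bb}\,\epsilon^2\big(8t_0^2/\nu+o(1)\big)=P_{bb}\,\epsilon^2\big(\sigma/4+o(1)\big).$$
For the diagonal entry, use Lemma A.1, equation (8) and $\mathbb EV_{bb}^2=o(1)$:
$$\begin{aligned}\mathbb ER_{bb}^2&=1+\epsilon^2\big(\theta w_b\mathbb E[tg]+(1-2b/d)\mathbb Et^2+o(1)\big)\\&\le1+\epsilon^2\big(w_bJ_{\mathcal T_0}(\theta)-\sigma\mathbb Et^2+o(1)\big)\\&\le1-\epsilon^2(\sigma-o(1)).\end{aligned}$$
The inequalities use $1-2b/d\le w_b-\sigma$, $w_b\ge0$ and $|t|\ge1$. Adding the two estimates gives $\mathbb E(R^\top PR)_{bb}\le(1-\sigma\epsilon^2/2)P_{bb}$, which is part 3. ∎

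*Proof of Theorem 4.1.* Define
$$\mathcal L_k=\frac{|O_k^\top y_1^{(k)}|_P^2}{\mu(Y^{(k)})^2}.$$
Condition on the first $k-1$ layers and work in the basis $O_{k-1}$. The tokens $y_i$ and attention outputs $o_i$ are then fixed, and $H$ has the law of Lemma A.3. Write $\mu$ and $\mu'$ for the spread before and after the layer, and put $v=y_1$ and $s=(1+2\beta)\delta$.

*Step 1: one pair of tokens.* For $y_i\ne y_j$, let
$$\xi=\frac{y_i-y_j}{|y_i-y_j|},\qquad\omega=\frac{o_i-o_j}{|y_i-y_j|},\qquad\zeta=\xi+H\omega.$$
By (6), $|\omega|\le\min(s,4\beta)$. For large $d$ and $\beta\le cd$, both $\|H\|$ and $|H\omega|$ are at most $1/100$. The identity in (6) reads
$$\phi_{ij}:=\frac{|y_i-y_j|^2}{|y_i'-y_j'|^2}=\frac{|\tilde y_i||\tilde y_j|}{D},\qquad D=|\zeta|^2-\frac{\langle\zeta,\tilde y_i+\tilde y_j\rangle^2}{(|\tilde y_i|+|\tilde y_j|)^2}.$$
Since $\xi\perp y_i+y_j$ and $|o_i-v|\le\delta$,
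$$\langle\zeta,\tilde y_i+\tilde y_j\rangle=\langle\xi,H(o_i+o_j)\rangle+\langle H\omega,\tilde y_i+\tilde y_j\rangle=2\langle\xi,Hv\rangle+O(\epsilon s).$$
The middle expression has modulus at most $1/20$. Hence $D\ge1/2$, so distinct tokens stay distinct, and
$$1/D\le1-2\langle\xi,H\omega\rangle+C\langle\xi,Hv\rangle^2+C\epsilon^2s^2.$$
For the numerator,
$$|\tilde y_i||\tilde y_j|\le\tfrac12(|\tilde y_i|^2+|\tilde y_j|^2)=|\tilde y_1|^2+\langle y_i,Ho_i\rangle+\langle y_j,Ho_j\rangle-2\langle v,Ho_1\rangle+O(\epsilon^2s).$$
Multiplying these bounds and using $|\tilde y_1|^2=1+O(\epsilon)$, we obtain
$$\phi_{ij}\le|\tilde y_1|^2\big(1+L_{ij}(H)+C\langle\xi,Hv\rangle^2+C\epsilon^2(s+s^2)\big).\tag{9}$$
Here
$$L_{ij}(A)=\langle y_i,Ao_i\rangle+\langle y_j,Ao_j\rangle-2\langle v,Ao_1\rangle-2\langle\xi,A\omega\rangle$$
is a fixed linear functional satisfying $|L_{ij}(A)|\le Cs\|A\|$.

*Step 2: the first token.* Let $e=o_1-v$, so $|e|\le\min(s,2)$, and let $X=|U^\top\tilde y_1|_P^2$. Since $U^\top\tilde y_1=Rv+U^\top He$,
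$$X=|Rv|_P^2+2\langle Pv,He\rangle+2\langle UPRv-Pv,He\rangle+O(\epsilon^2s).$$
Part 2 of Lemma A.3 gives $\mathbb E|UPRv-Pv|\le C\epsilon$ and $\mathbb E\big|X-|v|_P^2\big|\le C\epsilon$. Together with parts 1 and 3, this yields
$$\mathbb EX\le(1-\sigma\epsilon^2/2)|v|_P^2+C\epsilon^2s$$
and
$$\mathbb E[XL_{ij}(H)]=|v|_P^2L_{ij}(\mathbb EH)+\mathbb E\big[(X-|v|_P^2)L_{ij}(H)\big]\le C\epsilon^2s.$$
Also $X\le C$ and $\mathbb E\langle\xi,Hv\rangle^2\le C\epsilon^2/d$.

*Step 3: the drift inequality.* Let $p_{ij}$ be probabilities on pairs $i<j$, proportional to $|y_i-y_j|^2$. By (2) and Jensen's inequality,
$$\frac{\mu^2}{\mu'^2}=\Big(\sum p_{ij}\phi_{ij}^{-1}\Big)^{-1}\le\sum p_{ij}\phi_{ij}.$$
Since $\mathcal L_k=X/(|\tilde y_1|^2\mu'^2)$, inequality (9) and Step 2 bound its conditional expectation by
$$\mu^{-2}\Big[(1-\sigma\epsilon^2/2)|v|_P^2+C\epsilon^2(s+s^2+1/d)\Big].$$
For large $d$ we have $C(s+s^2+1/d)\le\sigma/4+C's^2$. Moreover, $|v|_P\ge1$ and $s^2\le2(1+2\beta)^2\mu^2$. Therefore
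$$\mathbb E[\mathcal L_k\mid V_1,\dots,V_{k-1}]\le(1-\sigma\epsilon^2/4)\mathcal L_{k-1}+C\epsilon^2(1+\beta)^2.$$
Iterating and using $I\preceq P\preceq e^\nu I$ proves (4).

Since $\mu(Y^{(0)})^2\le N$, Markov's inequality shows that the schedule prevents rank collapse. Fatou's lemma gives $\liminf_K\mu(Y^{(K)})^{-2}<\infty$ almost surely, which is the last claim. ∎

### A.3 Growth of the Product Implies Failure

**Lemma A.4.** *If $\mathbb P(\|\Pi_K\|\ge e^{\gamma K})\to1$ for some $\gamma>0$, then the schedule fails exponentially. The schedule may depend on $K$ and on all the weights.*

*Proof.* Fix the weights and a unit vector $v$ with $\Pi_Kv\ne0$. Let all input tokens tend to $v$, keeping $\mu(Y^{(0)})>0$. By continuity, at layer $k$ we have $\delta\to0$ and $|\tilde y_i|\to|\Pi_kv|/|\Pi_{k-1}v|$. By (6),
$$|y_i'-y_j'|\le\frac{1+\|H\|\beta\delta^2}{\sqrt{|\tilde y_i||\tilde y_j|}}\,|y_i-y_j|.$$
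Multiplying over the layers and using (2) gives
$$\limsup\frac{\mu(Y^{(K)})}{\mu(Y^{(0)})}\le\frac1{|\Pi_Kv|}.$$

Now take $v$ uniform on the sphere and independent of the weights. Its component along a top right singular vector of $\Pi_K$ has modulus at least $1/K$ with probability tending to one. By Fubini's theorem, there are deterministic unit vectors $v_K$ with $\mathbb P(|\Pi_Kv_K|\ge e^{\gamma K}/K)\to1$.

For each $K$, take a deterministic sequence of non-collapsed inputs whose tokens tend to $v_K$. By Fatou's lemma, one of them has ratio at most $2Ke^{-\gamma K}$ with probability at least $\mathbb P(|\Pi_Kv_K|\ge e^{\gamma K}/K)-1/K$. This proves exponential failure with rate $\gamma/2$. ∎

### A.4 Proof of Theorem 4.2

Use $w$ and $g$ from (3) with $\sigma=0$, and let $n=\lfloor d/2\rfloor$. Define
$$\psi(\lambda,V)=\frac2{|w|^2}\sum_{a\le n}w_a\log r_a(I+V/\lambda),\qquad\psi_*(V)=\inf_{\Lambda/\lambda\in\mathcal T}\psi(\lambda,V).$$
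Riemann sums give
$$S:=\frac2{|w|^2}\sum_aw_a\to3,\qquad\theta_d:=\frac{2\Lambda}{\sqrt d\,|w|}\to\sqrt{24}\,\ell<\theta_{\mathcal T}.$$
We claim that $\psi_*$ is integrable and that
$$\mathbb E\psi_*\ge\epsilon^2\big(J_{\mathcal T}(\sqrt{24}\,\ell)-o(1)\big).\tag{10}$$

*Step 1: a bound for all strengths.* Let $\tau$ be the least singular value of the block of $V$ with rows $n+1,\dots,d$ and columns $1,\dots,n$. If $\tau\le x$, some column of this block lies within $\sqrt n\,x$ of the span of the others. A union bound over the Gaussian columns gives $\mathbb P(\tau\le x)\le2d^2x$.

For $m\le n$, put
$$F_m(\lambda)=\frac1m\sum_{a\le m}\log r_a(\lambda I+V).$$
This is the mean of the log singular values of the first $m$ columns of $\lambda I+V$. These singular values are at least $\tau$ and are 1-Lipschitz in $\lambda$. Hence $F_m\ge\log\tau$, and $F_m$ is $\tau^{-1}$-Lipschitz.

Since $w$ is nonincreasing and $w_{n+1}=0$, summation by parts writes $\psi$ as a combination of the numbers $F_m(\lambda)-\log|\lambda|$, with nonnegative coefficients summing to $S$. Thus
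$$\psi_*\ge S(\log\tau-\log\Lambda).\tag{11}$$
The negative part of the right side has $L^2$ norm $O(\log d)$. Fixing one admissible $\lambda$ bounds $\psi_*$ from above, so $\psi_*$ is integrable.

*Step 2: large strengths.* Write $h=1/\lambda=\epsilon t$ and $q=\sum_aw_aq_a/|w|^2$. For $|h|\le1/40$, Lemma A.1 gives
$$\psi/\epsilon^2\ge\theta_dtg+t^2(q-C_0|h|),\tag{12}$$
with $C_0$ absolute. Fix $h_0\le1/40$ with $C_0h_0\le1/4$.

By the same lemma, $\mathbb Eq(G)=1$ and $\|q(G)-1\|_{L^{40}}=O(d^{-1/2})$. Hence, with probability $1-O(d^{-10})$,
$$|q-1|\le d^{-1/4}\qquad\text{and}\qquad|g|\le d^{1/20}.$$
On this event, $j:=\min_{t\in\mathcal T}(t^2+\theta_dtg)$ is at most $Cd^{1/20}$. For admissible $t$ with $|h|\le h_0$ there are two cases.

- If $|t|\le d^{1/10}$, then (12) gives $\psi/\epsilon^2\ge j-O(d^{-1/20})$.
- If $|t|>d^{1/10}$, then (12) gives $\psi/\epsilon^2\ge t^2/2-\theta_d|t|d^{1/20}\ge d^{1/5}/4\ge j$ for large $d$.

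*Step 3: small strengths.* It remains to treat $0<|\lambda|\le1/h_0$. Apply Lemma A.2 with $p=\lfloor d/4\rfloor-1$, for which $d-m-p-1\ge d/4$ whenever $m\le n$. Markov's inequality gives, for each fixed $\lambda$ in this range,
$$\mathbb P\Big(F_m(\lambda)\le\tfrac12\log(\lambda^2+\tfrac18)\Big)\le2\Big(\frac{\lambda^2+1/8}{\lambda^2+1/4}\Big)^{mp/2}\le2e^{-cd}.$$
Take a union bound over $m\le n$ and a grid of nonzero values of $\lambda$ with mesh $d^{-13}$. With probability $1-O(d^{-10})$ we also have $\tau\ge d^{-12}$. The Lipschitz bound then gives, simultaneously for all $m\le n$ and all $\lambda$ in the range,
$$F_m(\lambda)-\log|\lambda|\ge\tfrac12\log(1+h_0^2/8)-O(1/d).$$
Hence $\psi$ is at least a positive constant. On the event of Step 2, this exceeds $\epsilon^2j$ for large $d$.

*Step 4: conclusion.* Steps 2 and 3 show that $\psi_*\ge\epsilon^2(j-o(1))$ outside an event of probability $O(d^{-10})$. By (11) and Cauchy–Schwarz, that event contributes at least $-O(d^{-5}\log d)=-o(\epsilon^2)$ to the mean. The variable $j$ is bounded in $L^2$, and $\mathbb Ej=J_{\mathcal T}(\theta_d)+o(1)$. This proves (10), so $\mathbb E\psi_*>0$ for large $d$.

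Step 1 shows that the factors in (7) are almost surely positive for $a\le n$. Every admissible sequential schedule therefore satisfies
$$S\log\|\Pi_K\|\ge\sum_{k\le K}\psi(\lambda_k,\hat V_k)\ge\sum_{k\le K}\psi_*(\hat V_k).$$
The last sum has independent, identically distributed terms with positive mean. The law of large numbers and Lemma A.4 complete the proof. ∎

### A.5 Proof of Theorem 4.3

Fix a deterministic sequence $\lambda_k\in\mathcal A_k$. It is sequential, so the $\hat V_k$ are independent copies of $V$. Apply Lemma A.2 with $p=m$, noting that $d-2m-1\ge m$ and $|1/\lambda_k|\ge1/\Lambda$. The negative moments are finite, so the factors in (7) are almost surely positive, and
$$\mathbb E\|\Pi_K\|^{-m^2}\le\mathbb E\prod_{a\le m}r_a(\Pi_K)^{-m}\le\bigg[\frac{(1+m/(d\Lambda^2))^{-m^2/2}}{1-e^{-d/2}}\bigg]^K.$$
The denominator accounts for the conditioning, and $-\log_2(1-e^{-d/2})\le2e^{-d/2}$ for $d\ge4$.

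Sum over the at most $2^{BK}$ sequences. By (5), there is $\Gamma>0$ such that
$$\mathbb E\max_{\lambda_1,\dots,\lambda_K}\|\Pi_K\|^{-m^2}\le e^{-\Gamma K}.$$
By Markov's inequality, with probability at least $1-e^{-\Gamma K/2}$, all sequences simultaneously satisfy $\|\Pi_K\|\ge e^{\Gamma K/(2m^2)}$. Lemma A.4 then applies to any rule for selecting one of them. ∎
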